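# Recovering the order of a shuffled feature allocation with sublinear feature sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the non-exchangeable feature allocation model of Di Benedetto, Caron and Teh, a given feature is shared by about $n^{1/(1+\xi)}$ of the first $n$ objects. We ask how much of the order of the objects can be recovered once they have been shuffled. We give a near-linear time algorithm that dates the births of the features. It needs no hyperparameters, and its accuracy does not deteriorate as $n$ grows. We deduce that the posterior distribution of the date of an object is asymptotically a truncated Pareto law, and we find the exact asymptotic size of the smallest confidence set for the $i$th object. There is a phase transition: the first object can be confined to a set of bounded size if and only if it has more than $1+1/\xi$ features.

## 1 Introduction

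A feature allocation records which of $n$ objects possess which features (Broderick et al., 2013). Under an exchangeable prior such as the Indian buffet process (Griffiths and Ghahramani, 2011), each recurring feature belongs to a positive fraction of the objects. Di Benedetto, Caron and Teh (2020), henceforth DCT, gave up exchangeability to obtain feature sizes of order $n^{1/(1+\xi)}$, where $\xi>0$ is a parameter. Their likelihood and Gibbs sampler need the order in which the objects arrived.

Suppose that this order is lost. We hold, say, the cast lists of all films ever made, but no release dates. Can we tell when an actor started working, or which film came first? Under exchangeability the answer is no. In the DCT model it is not obvious. A feature may be large because it is old or because it is popular, and the head start of one early feature over another is soon swamped by the fluctuations of their sizes.

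We show that the history can nevertheless be read from the way features occur together. Birth dates of features can be estimated with small relative error, back to a date that does not depend on $n$. For objects, the answer depends on their number $k$ of features. A list that is likely to contain the first object must have size of order
$$
1\ \text{ if }k>1+\tfrac1\xi,\qquad \log n\ \text{ if }k=1+\tfrac1\xi,\qquad n^{1-k\xi/(1+\xi)}\ \text{ if }k<1+\tfrac1\xi,
$$
and these sizes are attained. At the value $\xi=0.45$ that DCT fitted to film data, the first case corresponds to four or more actors.

Section 2 recalls the model and states the problem. The algorithm is described in Section 3 and the results are stated in Section 4. Section 5 discusses related work. All proofs are in the Supplementary Material.

## 2 Background

### 2.1 The non-exchangeable feature allocation model

Let $B=\sum_j\omega_j\delta_{\theta_j}$ be a completely random measure, where the $(\omega_j,\theta_j)$ form a Poisson process on $(0,\infty)\times\mathbb R_+$ with mean measure $\rho(\omega)d\omega\,d\theta$. We assume throughout that
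$$
0<\int_0^\infty(e^{\gamma\omega}-1)\rho(\omega)d\omega<\infty\quad\text{for some }\gamma>0.\tag{1}
$$
This covers the generalised gamma and transformed stable beta measures of DCT, for all their parameter values. Fix $\xi>0$ and put
$$
a=\frac{\xi}{1+\xi},\qquad T_t=t^{1-a},\qquad\Delta_t=T_t-T_{t-1}.
$$
The sequence $\Delta_t$ is decreasing, with $\Delta_t\le t^{-a}$ and $\Delta_t=(1-a)t^{-a}(1+O(1/t))$.

We call $\omega_j$ the weight of feature $j$ and $b_j=\theta_j^{1/a}$ its *birth date*. Given $B$, the variables
$$
z_{tj}\sim\mathrm{Ber}\big((1-e^{-\omega_j\Delta_t})\mathbb 1_{b_j\le t}\big)
$$
are independent, and the object with date $t=1,2,\dots$ has the feature set $A_t=\{j:z_{tj}=1\}$.

Let $\bar B(t)=\sum_j\omega_j\mathbb 1_{b_j\le t}$. For a finite set $A$ of features let $\beta(A)=\max_{j\in A}b_j$, with $\beta(\emptyset)=0$. Then
$$
p_t(A):=\Pr(A_t=A\mid B)=e^{-\Delta_t\bar B(t)}\,\mathbb 1_{\beta(A)\le t}\prod_{j\in A}(e^{\omega_j\Delta_t}-1).\tag{2}
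$$
Write $\kappa=\int\omega\rho(\omega)d\omega$ and $\lambda=(1-a)\kappa$. Almost surely $\bar B(t)\sim\kappa t^a$, so $\Delta_t\bar B(t)\to\lambda$. By the marking theorem, $|A_t|$ is Poisson with a mean that is at most $\kappa$ and tends to $\lambda$. Given $|A_t|=k$, the locations $\theta_j$ of its features are i.i.d. uniform on $[0,t^a]$. Hence
$$
\Pr\big(\beta(A_t)\le x\,\big|\,|A_t|=k\big)=\min(1,x/t)^{ka}.\tag{3}
$$

### 2.2 Shuffled observations

Let $s$ be an independent uniform permutation of $\{1,\dots,n\}$. We observe $X=(X_1,\dots,X_n)$, where the *row* $X_r=A_{s(r)}$ has the unknown date $s(r)$. Features are known only by independent uniform tags, which say nothing about their weights or birth dates. Conditioning on $B$ includes conditioning on the tags of its atoms.

The right side of (3) is summable in $t$ exactly when $ka>1$, that is, when $k>1+1/\xi$. Thus a large row made of old features is probably old, whereas a small one is probably a much later coincidence. To use this, we must first find out which features are old.

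## 3 A dating algorithm

The algorithm dates the recent features by a moment method and then works backwards, halving the time horizon at each round. Let $n\ge3$. Give each row an independent colour $\ell\in\{-1,0,1,2,\dots\}$, with probabilities
$$
\nu_{-1}=\nu_0=\tfrac13,\qquad\nu_\ell=\frac1{3\ell(\ell+1)}\quad(\ell\ge1).
$$
Colour $\ell\geq1$ is reserved for the horizon $2^\ell$. The share of the data spent on a given horizon therefore does not depend on $n$.

**Step 1: global quantities.** Let $m_j$ be three times the number of rows of colour $-1$ that contain $j$. With $r$ ranging over the rows of colour $0$, set
$$
S_0=3\sum_r|X_r|,\qquad S_1=3\sum_r\sum_{j\in X_r}m_j,\qquad U_j=3\sum_{r:\,j\in X_r}\ \sum_{l\in X_r\setminus\{j\}}m_l,\qquad S_2=\sum_jm_jU_j.
$$
Let $\hat a\in(0,1)$ solve
$$
\frac{nS_2}{S_1^2}=1+\frac{\hat a^2}{4(3-2\hat a)}.\tag{4}
$$
If there is no solution, return $\hat a=1/2$ and $\hat b_j=n$ for all $j$. Otherwise put
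$$
\hat\kappa=\frac{S_0}{(1-\hat a)n},\qquad\hat\omega_j=\frac{m_j}{n^{1-\hat a}},\qquad q=\lceil2/\hat a\rceil,\qquad L=\lfloor\log_2(n/\log n)\rfloor.
$$

**Step 2: recent features.** If $\hat\omega_j<1/L$, set $\tilde b_j=n$. Otherwise solve
$$
\frac{nU_j}{S_1m_j}=\frac{(2-\hat a)(2-\hat a-\hat a\hat\tau_j)}{4(1-\hat a)}\tag{5}
$$
for $\hat\tau_j$, clip it to $[0,1]$, and set $\tilde b_j=n\hat\tau_j^{1/(1-\hat a)}$. Let $W_L=\{j:\tilde b_j\le2^L\}$. Features outside $W_L$ receive the date $\hat b_j=\tilde b_j$.

**Step 3: older features.** For $\ell=L,L-1,\dots,2$:

- For $j\in W_\ell$, let $N_j$ be the number of rows of colour $\ell$ that have exactly $q$ features, contain $j$, and are contained in $W_\ell$.
- For $j\in W_\ell$, update
$$
\tilde b_j=\Big(\hat\kappa^{-1}\sum_{l\in W_\ell}\hat\omega_l\,\mathbb 1\{N_l/\hat\omega_l\ge N_j/\hat\omega_j\}\Big)^{1/\hat a}.\tag{6}
$$
- Let $W_{\ell-1}=\{j\in W_\ell:\tilde b_j\le2^{\ell-1},\ \hat\omega_j\ge1/(\ell-1)\}$. For $j\in W_\ell\setminus W_{\ell-1}$, let $\hat b_j$ be $\tilde b_j$ clipped to $[2^{\ell-1},2^\ell]$.

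Finally set $\hat b_j=1$ on $W_1$.

In (6) the counts $N_j$ serve only to rank the features. The date is then read from the total weight ranked ahead of $j$, by inverting $\bar B(t)\approx\kappa t^a$. This prevents errors from accumulating over the rounds. Each row is read a bounded number of times and each round needs one sort, so the running time is linear in the size of the data up to logarithmic factors.

## 4 Asymptotic Properties

### 4.1 Notations

We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if $f/g$ is bounded away from $0$ and $\infty$. A sequence of pairs $(i,n)$ is *admissible* if $i\to\infty$ and $\liminf n/i>1$. There is no upper bound on $n$ in terms of $i$. Let $\pi_k=e^{-\lambda}\lambda^k/k!$, and let $\hat\beta_r=\max_{j\in X_r}\hat b_j$, with $\hat\beta_r=0$ for an empty row. Constants may depend on $\xi$ and $\rho$.

### 4.2 Dating the features

DCT estimate $\xi$ from the logarithm of the largest feature size, and note that convergence may be slow. Equation (4) gives a polynomial rate, without knowledge of $\rho$ or of the order.

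**Proposition 1 (growth parameter).** *There is $c>0$ such that $\Pr(|\hat a-a|>n^{-c})=O(n^{-D})$ for every $D>0$.*

The next result is the basis of all that follows. Its constant does not depend on $n$.

**Proposition 2 (birth dates).** *For every $\varepsilon\in(0,1)$ and $D>0$ there is $C$ such that, for all $n\ge3$ and $x\ge2$, the following holds with probability at least $1-Cx^{-D}$. Every observed feature satisfies*
$$
b_j\le(1+\varepsilon)\max(\hat b_j,x),
$$
*and every observed feature with $\omega_j\ge\varepsilon$ also satisfies*
$$
\hat b_j\le(1+\varepsilon)\max(b_j,x).
$$

The second inequality excludes very light features, which may first appear long after their birth.

### 4.3 Dating the objects

Let $\Pi_{ri}=\Pr(s(r)=i\mid X)$ be the posterior probability, under the true $\xi$ and $\rho$, that row $r$ is object $i$. Its exact expression involves a sum over permutations and an integral over $B$. Define the truncated Pareto weights
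$$
\hat Q_{ri}=\frac{i^{-\hat a|X_r|}\,\mathbb 1_{\hat\beta_r\le i}}{\sum_{t=1}^nt^{-\hat a|X_r|}\,\mathbb 1_{\hat\beta_r\le t}}.
$$

**Proposition 3 (posterior distribution of the dates).** *Along any admissible sequence,*
$$
\sum_{r=1}^n|\Pi_{ri}-\hat Q_{ri}|\to0\quad\text{in probability.}
$$
*The same holds with $\Pi_{ri}$ replaced by $\Pi^B_{ri}=\Pr(s(r)=i\mid X,B)$. Moreover, $n^{-1}\sum_{r,i}|\Pi_{ri}-\hat Q_{ri}|\to0$ in probability as $n\to\infty$.*

Asymptotically, then, revealing all the weights and birth dates would not help to locate an object. Only the size of a row and the birth date of its youngest feature matter.

Consider rules, possibly randomised, that select a list of at most $J$ rows from $X$. Let $J_k(i,n,\varepsilon)$ be the least $J$ for which some rule includes object $i$ with probability at least $1-\varepsilon$, conditionally on $|A_i|=k$.

**Proposition 4 (smallest confidence sets).** *Fix $k\ge1$ and $\varepsilon\in(0,1)$. Along any admissible sequence,*
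$$
J_k(i,n,\varepsilon)\sim\pi_k\int_0^n\Big[\min\{1,(i/t)^{ka}\}-\min\{1,\varepsilon(i/t)^{ka}\}\Big]dt.
$$
*In particular, if also $i=o(n)$,*
$$
J_k(i,n,\varepsilon)\sim\pi_k\times
\begin{cases}
\dfrac{ka}{ka-1}\,(1-\varepsilon^{1/(ka)})\,i & k>1+1/\xi,\\[2mm]
(1-\varepsilon)\,i\log(n/i) & k=1+1/\xi,\\[1mm]
\dfrac{1-\varepsilon}{1-ka}\,i^{ka}n^{1-ka} & k<1+1/\xi.
\end{cases}
$$

The transition persists when $i$ is fixed.

**Proposition 5 (the first objects).** *Fix $i\ge1$, $k\ge0$ and $\varepsilon\in(0,1)$. As $n\to\infty$,*
$$
J_k(i,n,\varepsilon)\asymp\sum_{t=1}^nt^{-ka}.
$$
*In particular, $J_k(i,n,\varepsilon)$ is bounded in $n$ if and only if $k>1+1/\xi$.*

The upper bounds in Propositions 4 and 5 are attained by thresholding $\hat\beta_r$. Step 3 of the algorithm relies on rows with more than $1+1/\xi$ features, and the last result shows that no method can do without them.

**Proposition 6 (the first feature).** *Fix $w>0$ with $\int_w^\infty\rho>0$, and let $j^*$ be the oldest feature of weight at least $w$.*

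*(i) For every $\varepsilon>0$ there is a list of features computed from $X$, of size bounded in $n$, that contains $j^*$ with probability at least $1-\varepsilon$ for all large $n$.*

*(ii) If only the non-empty rows with at most $1+1/\xi$ features are observed, every list of bounded size contains $j^*$ with probability tending to $0$.*

## 5 Discussion

Inferring the past of a growing structure from one snapshot is known as network archaeology (Navlakha and Kingsford, 2011). Confidence sets for the first vertex have been studied for random trees (Bubeck et al., 2017; Crane and Xu, 2021), for recursive dags (Briend et al., 2023) and for noisy trees (Devroye et al., 2026). The closest analogue of Proposition 2 is due to Bäumler et al. (2026), who build on Briend et al. (2025). For random recursive trees they bound the relative error of estimated arrival times uniformly in $n$, and show that this error cannot tend to zero. Here it does tend to zero for features, in spite of the unknown weights. For objects it does not, and we determine the limiting posterior and the optimal constants.

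Young et al. (2019) and Bloem-Reddy et al. (2018) use Monte Carlo methods for the posterior over arrival orders in preferential attachment graphs, and the former observe a transition in recoverability. We know of no earlier work on recovering the order of a feature allocation.

Several ideas used here have precedents. Callaway et al. (2001) observed that growth induces degree correlations, which is the effect measured by (4) and (5). Magner et al. (2018) and Young et al. (2019) peel a graph from young to old, using degrees. Indistinguishable copies, as in the proof of Proposition 5, are a standard source of lower bounds in this literature. Comparing a posterior over permutations with a rule that treats rows separately goes back to Hannan and Robbins (1955); see also Greenshtein and Ritov (2009) and Han and Niles-Weed (2024). Lemma 3 below hides one row among near copies, in the spirit of Feldman et al. (2021).

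Our results are asymptotic. The algorithm was designed for the proof, and we have not tested it on data. We have not determined the best rate for $\hat b_j/b_j\to1$, and Proposition 3 concerns the marginals of the posterior rather than the joint law of the permutation.

---

# Supplementary Material

## 6 Preliminary estimates

We use the Hoeffding and Bernstein inequalities and three further standard facts.

- *Rosenthal's inequality.* For independent centred $Y_t$ and $p\ge2$, $\mathbb E|\sum Y_t|^p\le C_p\{\sum\mathbb E|Y_t|^p+(\sum\mathbb EY_t^2)^{p/2}\}$.
- *The Mecke formula.* The expected sum of a non-negative function over the $k$-element subsets of a Poisson process is $1/k!$ times its integral against the $k$-fold product of the mean measure.
- If non-negative numbers $(y_l)$ have sum $M$ and maximum $y_*$, then
$$
(M-ky_*)_+^k\le k!\sum_{|A|=k}\prod_{l\in A}y_l\le M^k.\tag{7}
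$$

An event holds *with overwhelming probability (w.o.p.) at scale $x$* if it fails with probability $O(x^{-D})$ for every $D$, uniformly in $n\ge x$. Let $I_\ell$ be the set of dates of the rows of colour $\ell$. The colours of the dates are i.i.d. and independent of $B$ and $(A_t)$.

**Lemma 1.** *Fix $w>0$. The following hold w.o.p. at scale $x$.*

*(a) $\bar B(t)\le t^a\log^2x$ for all $t\ge1$.*

*(b) $\omega_j\le\log^2x$ whenever $b_j\le2x$.*

*(c) For $f(\omega)=\omega$, $\omega^2$ or $\omega\mathbb 1_{\omega\ge w}$, and all $t\ge\sqrt x$, $\ \sum_{b_j\le t}f(\omega_j)=t^a\int f\rho+O(t^{2a/3})$.*

*(d) For all colours $\ell\le\log_2x$ and all $\sqrt x\le t\le n$, $\ |I_\ell\cap[1,t]|=\nu_\ell t+O(t^{2/3})$.*

*Proof.* By (1), $\mathbb Ee^{\gamma\bar B(t)}=e^{Ct^a}$. Hence $\Pr(\bar B(t)>\frac12t^a\log^2x)\le\exp\{t^a(C-\frac\gamma2\log^2x)\}$. The expected number of atoms violating (b) is $O(x^ae^{-\gamma\log^2x})$. The sum in (c) has cumulants $t^a\int f^p\rho$, so its $2p$th central moment is $O(t^{ap})$. It therefore deviates by $t^{2a/3}$ with probability $O(t^{-ap/3})$, for every $p$. Part (d) follows from Hoeffding's inequality. Sum these bounds over integers $t$, and use monotonicity between consecutive integers. ∎

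## 7 Proofs

### 7.1 Proof of Proposition 1

We work at scale $n$. The constant $c>0$ may decrease from line to line, which absorbs powers of $\log n$. Errors are uniform in $t\le n$ and in the features with $b_j\le n$. Condition on $B$ and the colours, and assume the event of Lemma 1. Put $\tau_j=T_{b_j}/T_n$ and $P_{tj}=\Pr(z_{tj}=1\mid B)\le\omega_j\Delta_t$. For $t\ge\sqrt n$,
$$
P_{tj}=(1+O(n^{-c}))\,\omega_j\Delta_t\mathbb 1_{b_j\le t}.
$$

The error in (d) is $O(n^{-1/6}t)$. Summation by parts therefore gives, for $\ell\in\{-1,0\}$, a fixed polynomial $h$ and all $b\in[0,n]$,
$$
\begin{aligned}
\frac3{T_n}\sum_{t\in I_\ell,\,t\ge b}\Delta_t\,h(T_t/T_n)&=\int_{T_b/T_n}^1h(u)du+O(n^{-c}),\\
\frac3n\sum_{t\in I_\ell}h(T_t/T_n)&=\int_0^1h(u^{1-a})du+O(n^{-c}).
\end{aligned}\tag{8}
$$
The dates $t<\sqrt n$ contribute $O(n^{-c})$ to both sums.

*Feature sizes.* Let $g_j=m_j/T_n$. We claim that w.o.p.
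$$
g_j=\omega_j(1-\tau_j)+O(n^{-c})\quad\text{for all }j\text{ with }b_j\le n.\tag{9}
$$
By (8), this holds for the conditional mean of $g_j$. There are at most $n\bar B(n)$ features with $\omega_j\ge1/n$, and Bernstein's inequality gives $|m_j-\mathbb Em_j|\le T_n^{2/3}$ for all of them. For a lighter feature and $u=\lceil\log n\rceil$,
$$
\Pr(m_j\ge3u)\le(\omega_jT_n)^u/u!\le\omega_jT_n/u!.
$$
These bounds sum to at most $\bar B(n)T_n/u!$, which is $O(n^{-D})$ for every $D$. This proves (9).

*Co-occurrences.* Condition also on the rows of colour $-1$, and assume (9). For $t\in I_0$ let $V_t=\sum_lg_lz_{tl}$. We have $V_t\le2|A_t|\log^2n$, and by (a), $|A_t|$ is a sum of independent Bernoulli variables with total mean at most $\log^2n$. Every moment of $|A_t|$ and of $V_t$ is therefore bounded by a power of $\log n$.

Let $\kappa_2=\int\omega^2\rho$ and $v(u)=(1-a)\kappa_2(1-au)$. For $t\ge\sqrt n$, part (c) and integration by parts give $\sum_{b_l\le t}\omega_l^2T_{b_l}=\kappa_2at+O(n^{-c}t^aT_n)$. Hence $\mathbb E|A_t|=\lambda+O(n^{-c})$ and
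$$
\mathbb EV_t=\Delta_t\sum_{b_l\le t}\omega_l^2(1-\tau_l)+O(n^{-c})=v(T_t/T_n)+O(n^{-c}).
$$
Since $\max_lg_lP_{tl}=O(n^{-c})$, independence also gives
$$
\mathbb E\sum_{j\ne l}g_jg_lz_{tj}z_{tl}=v(T_t/T_n)^2+O(n^{-c}),\qquad
\mathbb E[z_{tj}(V_t-g_j)]=P_{tj}\big(v(T_t/T_n)+O(n^{-c})\big).
$$

Each of $S_0$, $S_1/T_n$, $S_2/T_n^2$ and $U_j/T_n$ is a sum of independent terms indexed by $t\in I_0$. For every $p$, the $p$th moments of these terms sum to at most $M$ times a power of $\log n$, where $M=n$ in the first three cases and $M=T_n$ in the last. By Rosenthal's inequality, each sum is w.o.p. within $M^{2/3}$ of its mean. With (8) and a union bound, we obtain w.o.p.
$$
\frac{S_0}n=\lambda+O(n^{-c}),\qquad\frac{S_p}{nT_n^p}=\int_0^1v(u^{1-a})^pdu+O(n^{-c})\quad(p=1,2),\tag{10}
$$
$$
\frac{U_j}{T_n^2}=\omega_j(1-\tau_j)\,v\Big(\frac{1+\tau_j}2\Big)+O(n^{-c})\quad\text{whenever }\omega_j\ge1/n.\tag{11}
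$$

If $u$ is uniform on $[0,1]$, then $1-au^{1-a}$ has mean $\frac{2(1-a)}{2-a}$ and variance $\frac{a^2(1-a)^2}{(3-2a)(2-a)^2}$. Therefore
$$
\frac{nS_2}{S_1^2}=1+\frac{a^2}{4(3-2a)}+O(n^{-c}).
$$
The function of $a$ on the right has a positive derivative on $(0,1)$, so $\hat a=a+O(n^{-c})$. ∎

### 7.2 Proof of Proposition 2

Let $\delta=\varepsilon/10$. Choose $w\in(0,\varepsilon]$ so that $\kappa_w:=\int_w^\infty\omega\rho\ge(1-\delta/8)^a\kappa$. Call $j$ *heavy* if $\omega_j\ge w$, and call $W_\ell$ *good* if
$$
\{j\text{ heavy}:b_j\le(1-\delta)2^\ell\}\subset W_\ell\subset\{j:b_j\le(1+\delta)2^\ell\}.
$$

*Initial step.* Let $\mathcal E$ be the event that Lemma 1 at scale $n$ and (9)–(11) all hold, and take $n$ large. On $\mathcal E$ we have $n^{\hat a-a}=1+O(n^{-c})$, so
$$
\hat\kappa=\kappa+O(n^{-c}),\qquad\hat\omega_j=\omega_j(1-\tau_j)+O(n^{-c}).\tag{12}
$$
Also $q$ lies in a fixed finite set of integers larger than $1/a$.

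If $\hat\omega_j\ge1/L$, substituting (9)–(11) in (5) gives $\hat\tau_j=\tau_j+O(n^{-c})$. Hence $\tilde b_j=b_j+O(n^{1-c})=b_j+o(2^L)$. If $\hat\omega_j<1/L$, then $\hat b_j=n\ge b_j$. If such a feature is heavy, (12) gives $1-\tau_j=O(1/L)$, so $b_j=(1-o(1))n$.

It follows that $W_L$ is good and that both inequalities of the proposition hold outside $W_L$. On $W_L$ we have $\tau_j=o(1)$, so $\hat\omega_j=(1+o(1))\omega_j$ uniformly.

*Inductive step.* Let $2\le\ell\le L$, $y=2^\ell$ and $W=W_\ell$. From now on $o(1)$ refers to $y\to\infty$, uniformly in $n$ and in $j\in W$. Condition on $B$, the colours, and the rows whose colour is not $\ell$. This determines $\mathcal E$, $W$ and the estimates of Step 1, while the $A_t$, $t\in I_\ell$, remain independent with laws $p_t$. Assume that $\mathcal E$ holds, that $W$ is good, and that the event of Lemma 1 holds at scale $y$.

The weights in $W$ then lie in $[1/(2\ell),\log^2y]$. Put $M(t)=\sum_{l\in W}\omega_l\mathbb 1_{b_l\le t}$. By (c), for $t\ge\sqrt y$,
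$$
(\kappa_w-o(1))\min(t,(1-\delta)y)^a\le M(t)\le(\kappa+o(1))\min(t,2y)^a.\tag{13}
$$
By (2) and (7), an object $t\in I_\ell$ with $t\ge\max(b_j,\sqrt y)$ is counted in $N_j$ with probability $(1+o(1))\omega_jh_t$, where
$$
h_t=e^{-\lambda}\frac{\Delta_t^qM(t)^{q-1}}{(q-1)!}\asymp t^{-a}\min(1,y/t)^{(q-1)a}.
$$
Note that $h_t$ does not depend on $j$. Define
$$
G(b)=\sum_{t\in I_\ell,\ t\ge\max(b,\sqrt y)}h_t,\qquad\mu=\nu_\ell T_y.
$$
Use (d) and sum over dyadic blocks. The series is geometric on both sides of $y$ because $qa>1$, so $G(0)\le C\mu$ with $C$ independent of $n$. Since $2y\le n$, (d) also gives $c'>0$ such that
$$
G(b)-G(b')\ge c'\mu\quad\text{whenever }b\ge0\text{ and }b+\delta y/8\le b'\le2y.\tag{14}
$$

Dates below $\sqrt y$ contribute at most $\omega_jT_{\sqrt y}=o(\omega_j\mu)$ to $\mathbb EN_j$. Thus $\mathbb EN_j=\omega_j(G(b_j)+o(\mu))$. By Bernstein's inequality,
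$$
\Pr(|N_j-\mathbb EN_j|>\omega_j\mu/\ell)\le2\exp(-c''\omega_j\mu/\ell^2).
$$
Here $\omega_j\mu/\ell^2\ge y^{1-a}/(12\ell^5)$, and $|W|\le2\ell M(2y)=O(y)$. So w.o.p. at scale $y$,
$$
N_j/\hat\omega_j=G(b_j)+o(\mu)\quad\text{for all }j\in W.
$$
By (14), any two features of $W$ born at least $\delta y/8$ apart are then ranked correctly. The sum in (6) therefore lies between $(1-o(1))M(b_j-\delta y/8)$ and $(1+o(1))M(b_j+\delta y/8)$. From (12), (13) and the choice of $w$, for large $y$,
$$
\min(b_j,(1-\delta)y)-\delta y/2\le\tilde b_j\le b_j+\delta y/2.\tag{15}
$$
When $b_j-\delta y/8<\sqrt y$ the lower bound is negative, so (13) is not needed for it.

We draw three consequences.

- If $j\in W_{\ell-1}$, then $\tilde b_j\le y/2$. As $\delta<1/3$, (15) forces $b_j\le(1+\delta)y/2$.
- If $j$ is heavy and $b_j\le(1-\delta)y/2$, then $j\in W$, $\tilde b_j\le y/2$ and $\hat\omega_j\ge w/2\ge1/(\ell-1)$. So $j\in W_{\ell-1}$, and $W_{\ell-1}$ is good.
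- If $j\in W\setminus W_{\ell-1}$, then $\hat b_j\ge\min(\tilde b_j,y)\ge b_j-3\delta y$ and $y\le2\hat b_j$. Hence $b_j\le(1+6\delta)\hat b_j$. If $j$ is also heavy, it was removed because $\tilde b_j>y/2$, so $\hat b_j\le\tilde b_j\le b_j+\delta\hat b_j$. The required inequalities therefore hold for $j$.

*Conclusion.* We may assume that $x$ is large. We may also assume $n>x$, since observed features have $b_j,\hat b_j\le n$. Let $\ell_0=\min(L,\lfloor\log_2x\rfloor)$, and apply the inductive step for $\ell=L,\dots,\ell_0+1$. The total failure probability is
$$
O(n^{-D})+\sum_{\ell>\log_2x}O(2^{-\ell D})=O(x^{-D}).
$$
Outside this failure event, the inequalities hold for all observed $j\notin W_{\ell_0}$. The features of $W_{\ell_0}$ have $\hat b_j\le x$ and $b_j\le(1+\delta)x$, so they satisfy the inequalities too. ∎

### 7.3 Proof of Proposition 3

Fix $\alpha\in(0,1]$ such that $n\ge(1+\alpha)i$ eventually. For a set $A$ with $|A|=k$ and $\beta(A)\le n$, define
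$$
Q(t\mid A)=\frac{t^{-ka}\mathbb 1_{\beta(A)\le t}}{\sum_{u=1}^nu^{-ka}\mathbb 1_{\beta(A)\le u}},\qquad H_k=\sum_{t=i}^n(i/t)^{ka},\qquad F(A)=\frac{\mathbb 1_{\beta(A)\le2i}}{H_k}.
$$
Write $Q_{ri}=Q(i\mid X_r)$. Then $H_k\ge\alpha2^{-k}i$ and $Q(i\mid A)\le F(A)$.

Given $K\ge2$, call $A$ *regular* if it is empty, or if
$$
|A|\le K,\qquad\omega_j\in[1/K,K]\text{ for all }j\in A,\qquad\beta(A)\ge i/K,\qquad|\beta(A)/i-1|\ge1/K.
$$

**Lemma 2.** *There are constants $C$ and $\phi_K$, independent of $(i,n)$, with $\phi_K\to0$ as $K\to\infty$, such that*
$$
\mathbb E\sum_{t\le n}F(A_t)\le C,\qquad\mathbb E\sum_{t\le n}F(A_t)\mathbb 1\{A_t\text{ irregular}\}\le\phi_K,\qquad\Pr(A_i\text{ irregular})\le\phi_K.
$$

*Proof.* Empty rows contribute at most $n/H_0\le(1+\alpha)/\alpha$. Represent a set $A$ of size $k\ge1$ by the points $(\omega_j,u_j)_{j\in A}$, where $u_j=\theta_j/i^a$, and let $u_*=\max_ju_j$. We have
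$$
p_t(A)\le\Pr(A\subset A_t\mid B)\le t^{-ka}\,\mathbb 1_{\beta(A)\le t}\prod_{j\in A}\omega_j.
$$
For $t\ge\beta(A)$ we have $(i/t)^{ka}\le u_*^{1-k}(i/t)^a$. Using this for $t<i$ gives
$$
\frac1{H_k}\sum_{\beta(A)\le t\le n}(i/t)^{ka}\le1+\frac{2^ku_*^{1-k}}{\alpha(1-a)}.
$$
By the Mecke formula, the mean measure of $\sum_tF(A_t)\delta_{A_t}$ on non-empty sets is dominated by the measure on $\bigcup_{k\ge1}((0,\infty)\times[0,2])^k$ with density
$$
\frac1{k!}\Big(1+\frac{2^ku_*^{1-k}}{\alpha(1-a)}\Big)\prod_{l=1}^k\omega_l\rho(\omega_l).
$$
The same measure dominates the law of $A_i$ on non-empty sets. It does not depend on $(i,n)$, and it is finite because $\int_{[0,2]^k}u_*^{1-k}du=2k$. As $K\to\infty$, the irregular configurations decrease to a null set. ∎

Let $\mathcal R$ be the multiset of the non-empty sets among $A_1,\dots,A_n$, and let $\mathcal R_t$ be the same multiset with object $t$ left out. Let $d_t$ be the total variation distance between their conditional laws given $B$.

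**Lemma 3.** *For almost every $B$, $d_t\to0$ as $\min(t,n-t)\to\infty$.*

*Proof.* Fix an integer $m$. For $t\le u\le t+m$, coupling the indicators one feature at a time bounds the total variation distance between $p_t$ and $p_u$ by
$$
(\Delta_t-\Delta_u)\bar B(t)+\Delta_u(\bar B(u)-\bar B(t)),
$$
which tends to $0$. Up to an error $o(1)$ we may thus take $A_t,\dots,A_{t+m}$ i.i.d. with law $p_t$. Given their number, the non-empty ones are i.i.d. Hence $d_t$ is at most $o(1)$ plus the distance between $\mathrm{Bin}(m+1,p)$ and $\mathrm{Bin}(m,p)$, where $p=1-p_t(\emptyset)\to1-e^{-\lambda}\in(0,1)$. That distance is $O(m^{-1/2})$. Let $m\to\infty$. ∎

*The posterior given $B$.* Fix $K$ and condition on $B$. By symmetry, $\Pi^B_{ri}$ depends only on $X_r$ and the multiset of the other non-empty rows. The same is then true of
$$
f=\operatorname{sign}(\Pi^B_{ri}-Q_{ri})\,\mathbb 1\{X_r\text{ regular}\}.
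$$
Set $f=0$ at configurations of probability zero. Since $A_t$ and $\mathcal R_t$ are independent given $B$,
$$
\mathbb E\sum_{r:\,X_r\text{ regular}}|\Pi^B_{ri}-Q_{ri}|
=\sum_A\Big[p_i(A)\,\mathbb Ef(A,\mathcal R_i)-\sum_{t\le n}p_t(A)Q(i\mid A)\,\mathbb Ef(A,\mathcal R_t)\Big],\tag{16}
$$
where $A$ ranges over the regular sets with $\beta(A)\le i$.

By (2), uniformly over these sets and over $t\ge\sqrt i$,
$$
p_t(A)Q(i\mid A)=(1+o(1))\,p_i(A)Q(t\mid A).
$$
For $t<\sqrt i$ and large $i$, both products vanish unless $A=\emptyset$, and in that case both are at most $1/n$. As $Q(\cdot\mid A)$ is a probability distribution, (16) is at most
$$
o(1)+2\sum_Ap_i(A)\sum_{t\le n}Q(t\mid A)(d_i+d_t).
$$
For these sets $Q(t\mid A)\le K^K/H_{|A|}=O(1/i)$. The dates within $\sqrt i$ of $0$ or $n$ therefore have mass $O(i^{-1/2})$, and Lemma 3 shows that (16) tends to $0$ for almost every $B$.

By Lemma 2, the irregular rows contribute at most $2\phi_K$ in unconditional expectation. Letting $K\to\infty$ gives
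$$
\sum_r|\Pi^B_{ri}-Q_{ri}|\to0\quad\text{in probability.}\tag{17}
$$

*Inserting the estimates.* With probability tending to one, no row has more than $\log^2n$ features. By Proposition 1, replacing $\hat a$ with $a$ in the formula for $\hat Q_{ri}$ then changes it by a factor $1+o(1)$, uniformly in $r$.

Apply Proposition 2 with $x=\sqrt i$ and $\varepsilon<1/(2K)$. With probability tending to one, $\hat\beta_r\le i$ implies $\beta(X_r)\le2i$ for every row, so that $\hat Q_{ri}\le2F(X_r)$. For non-empty regular rows, $\hat\beta_r$ and $\beta(X_r)$ are within a factor $1+\varepsilon$ of each other, so they lie on the same side of $i$. If both are below $i$, the two normalising sums, multiplied by $i^{ka}$, are at least $H_k$ and differ by at most $(\varepsilon i+1)(2K)^K$. Hence
$$
|\hat Q_{ri}-Q_{ri}|\le(C_K\varepsilon+o(1))F(X_r)\quad\text{for all regular rows.}
$$
Use Lemma 2, then let $\varepsilon\to0$ and $K\to\infty$, in that order. This gives $\sum_r|\hat Q_{ri}-Q_{ri}|\to0$ in probability. With (17), the claim for $\Pi^B$ follows.

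*Removing the conditioning on $B$.* Since $\sum_r\Pi^B_{ri}=1$, we have $\sum_r\hat Q_{ri}\to1$ in probability. Let $Q'$ be $(\hat Q_{ri})_r$ normalised to a probability vector, and uniform if the sum is zero. By bounded convergence, $\mathbb E\sum_r|\Pi^B_{ri}-Q'_r|\to0$. The vector $Q'$ is a function of $X$ and the row colours, and $\Pi_{ri}$ is the conditional expectation of $\Pi^B_{ri}$ given these. Jensen's inequality gives $\mathbb E\sum_r|\Pi_{ri}-Q'_r|\to0$, which proves the claim for $\Pi$.

Finally, each row of $\Pi$ and of $\hat Q$ sums to one, so
$$
\sum_{r,i}|\Pi_{ri}-\hat Q_{ri}|=2\sum_i\sum_r(\Pi_{ri}-\hat Q_{ri})_+.
$$
The inner sum is at most $1$, and its expectation tends to $0$ uniformly over $\alpha n\le i\le n/(1+\alpha)$. Divide by $n$ and let $\alpha\to0$. ∎

### 7.4 Proof of Proposition 4

Put $\Lambda(u)=\pi_k\int_0^n\min(1,ui/t)^{ka}dt$ and $u_0=\varepsilon^{1/(ka)}$. We must show that $J_k\sim\Lambda(1)-\Lambda(u_0)$. The three special cases then follow by evaluating the integral.

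For fixed $0<u<u'$ we have $\Lambda(u)\asymp H_k$ and $\Lambda(u')\le(u'/u)^{ka}\Lambda(u)$. If $u'\le1$, then also $\Lambda(u')-\Lambda(u)\asymp H_k$.

Almost surely $\max_{b_j\le t}\omega_j=o(t^a)$. By (2) and (7), uniformly in $t\ge\sqrt i$,
$$
\Pr(|A_t|=k,\ \beta(A_t)\le ui\mid B)=(1+o(1))\,\pi_k\min(1,ui/t)^{ka}.
$$
The objects are independent given $B$, so Chebyshev's inequality gives
$$
\#\{r:|X_r|=k,\ \beta(X_r)\le ui\}\big/\Lambda(u)\to1\quad\text{in probability.}\tag{18}
$$

*Lower bound.* Fix $u_0<u<u'<1$, and let $\mathcal L$ be a list of at most $\Lambda(1)-\Lambda(u')$ rows. We may assume that they all have size $k$. Let
$$
\mathcal L^*=\{r:|X_r|=k,\ ui<\beta(X_r)\le i\}.
$$
By (18), $|\mathcal L|\le|\mathcal L^*|$ with probability tending to one. Among rows of size $k$, $Q_{ri}$ is non-decreasing in $\beta(X_r)$ on $[0,i]$ and vanishes beyond $i$. On that event, therefore, $\sum_{\mathcal L}Q_{ri}\le\sum_{\mathcal L^*}Q_{ri}$. By (17) and bounded convergence,
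$$
\Pr(s^{-1}(i)\in\mathcal L)=\mathbb E\sum_{r\in\mathcal L}\Pi^B_{ri}\le\Pr(s^{-1}(i)\in\mathcal L^*)+o(1).
$$
Divide by $\Pr(|A_i|=k)\to\pi_k$ and use (3). The conditional coverage of $\mathcal L$ is at most $1-u^{ka}+o(1)$, which is eventually below $1-\varepsilon$. Let $u'\downarrow u_0$.

*Upper bound.* Fix $0<\delta<u_0/4$ and $K$, and take
$$
\mathcal L=\{r:|X_r|=k,\ (u_0-2\delta)i\le\hat\beta_r\le(1+\delta)i\}.
$$
Apply Proposition 2 with $x=\sqrt i$ and an accuracy that is small in terms of $\delta$ and $K$. With probability tending to one:

- $\mathcal L$ contains every regular row of size $k$ with $(u_0-\delta)i\le\beta(X_r)\le i$;
- every row of $\mathcal L$ either has $(u_0-3\delta)i<\beta(X_r)\le(1+2\delta)i$, or is irregular with $\beta(X_r)\le2i$.

By Lemma 2 and Markov's inequality, there are at most $\delta H_k$ rows of the last kind, except with probability $\phi_K/\delta$. Truncate $\mathcal L$ to at most
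$$
\Lambda(1+2\delta)-\Lambda(u_0-3\delta)+2\delta H_k=(1+O(\delta))(\Lambda(1)-\Lambda(u_0))
$$
rows. By (18), (3) and Lemma 2, the conditional coverage is at least
$$
1-(u_0-\delta)^{ka}-\frac{2\phi_K}{\delta\pi_k}-o(1).
$$
This exceeds $1-\varepsilon$ if $K$ is large. Let $\delta\to0$. ∎

### 7.5 Proof of Proposition 5

Let $\Sigma_n=\sum_{t\le n}t^{-ka}$. The event $|A_i|=k$ has a positive probability that does not depend on $n$.

*Upper bound.* Choose $\varepsilon'\in(0,1)$ small and then $x\ge\max(i,2)$ large. With conditional probability at least $1-\varepsilon/2$, all weights in $A_i$ are at least $\varepsilon'$ and the event of Proposition 2 holds with accuracy $\varepsilon'$. The list $\{r:|X_r|=k,\ \hat\beta_r\le2x\}$ then contains object $i$, and all its rows have $\beta(X_r)\le4x$. By (3), the expected number of rows of size $k$ with $\beta(X_r)\le4x$ is at most $(4x)^{ka}\Sigma_n$. By Markov's inequality, truncating the list at $C\Sigma_n$ rows costs at most $\varepsilon/2$ in conditional probability if $C$ is large.

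*Lower bound.* This is trivial if $ka>1$, so suppose $\Sigma_n\to\infty$. Let $Z$ be the number of rows equal to $A_i$. By (2), for almost every $B$ and each set $A$ of size $k$,
$$
p_t(A)\sim c(A)t^{-ka},\qquad c(A)=e^{-\lambda}\prod_{j\in A}(1-a)\omega_j>0.
$$
Given $B$ and $A_i=A$, Chebyshev's inequality yields $Z/\Sigma_n\to c(A)$ in probability. Given $X$ and $A_i$, object $i$ is equally likely to be any of these $Z$ rows. A list of $J$ rows thus has conditional coverage at most $\mathbb E[\min(1,J/Z)\mid|A_i|=k]$. This tends to $0$ along any subsequence on which $J=o(\Sigma_n)$. ∎

### 7.6 Proof of Proposition 6

(i) Choose $x$ large and take the list $\{j:\hat b_j\le2x,\ \hat\omega_j\ge w/2\}$. For large $n$, the following hold with probability at least $1-\varepsilon/2$: $b_{j^*}\le x$, equation (12), and the event of Proposition 2 with accuracy $\min(w,1/2)$. The list then contains $j^*$, and its members have $b_j\le4x$ and $\omega_j\ge w/3$. The number of such atoms is Poisson with a finite mean that does not depend on $n$. The list can therefore be truncated at a constant size, at a cost of at most $\varepsilon/2$.

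(ii) Call a set $A$ *small* if $1\le|A|\le1/a$. Fix an integer $t_0$, and let $\mathcal R'$ be the multiset of the small sets among $A_{t_0+1},\dots,A_n$. Fix $B$ and a small set $A$. As in Section 7.5, $p_t(A)\to0$ and $\sum_tp_t(A)=\infty$.

Condition on the set $E$ of dates $t>t_0$ with $A_t\in\{A,\emptyset\}$, and on the objects with dates outside $E$. The multiplicity of $A$ in $\mathcal R'$ is then a sum of independent Bernoulli variables with parameters $p_t(A)/(p_t(A)+p_t(\emptyset))$, for $t\in E$, $t\le n$. These parameters tend to zero. Before conditioning, their sum is a sum of independent terms in $[0,1]$ with total mean $\sum_{t_0<t\le n}p_t(A)$, so it diverges almost surely. The conditional variance of the multiplicity therefore diverges.

A sum of independent Bernoulli variables is unimodal, with largest point mass $O(\mathrm{Var}^{-1/2})$. Its total variation distance from its unit shift equals that mass. Adding one copy of $A$ to $\mathcal R'$ thus changes its law by $o(1)$ in total variation. By the triangle inequality, the same holds for any fixed finite collection of small sets. Given $B$, the first $t_0$ objects are independent of $\mathcal R'$. By dominated convergence, replacing the observed data with $\mathcal R'$ changes the success probability of any rule by $o(1)$.

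The law of $\mathcal R'$ given $B$ depends on the birth dates only through the values $\max(b_j,t_0)$. Let $Z$ be the number of features with $\omega_j\ge w$ and $b_j\le t_0$. Given the tags, the weights, these truncated birth dates and $\mathcal R'$, each of the $Z$ features is equally likely to be the oldest. A list of size $J$ thus contains $j^*$ with probability at most $\mathbb E\min(1,J/Z)+o(1)$. Since $Z$ is Poisson with mean $t_0^a\int_w^\infty\rho$, letting $t_0\to\infty$ completes the proof. ∎
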